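\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Tr}{Tr}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{problem}[equation]{Problem}

\title{The sharp Bergman--Isaacs bound in characteristic zero\\ with diagram tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Bergman and Isaacs says that a ring with an action of a finite group $G$, and with no $|G|$-torsion, is nilpotent as soon as its fixed ring is. If the fixed ring has nilpotency index $d$, their bound on the index of the whole ring is $|G|d$ for solvable groups, but is exponential in $|G|^2d$ for general groups. We prove that $|G|d$ is a bound for every finite group in characteristic zero, and in every characteristic outside a finite set depending on $G$ and $d$. This is best possible. The solvable case rests on the pigeonhole principle, which can be read as a statement about the orbit basis of the partition algebra. The diagram basis factors into Kronecker products, and we show that its building blocks have analogues for every group. Inverting the triangular change of basis gives projections that play the role of the blocks of a set partition, and the factorization lets us bound the number of blocks by a partial trace. The same proof applies to compact groups acting with finitely many types of irreducible representation, and to finite-dimensional Hopf $C^*$-algebras.
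\end{abstract}

\section{Introduction}

Recovering the properties of a ring $R$ from those of its fixed ring $R^G$ under a finite group is a basic theme of noncommutative Galois theory. Much of the subject, including results on semiprimeness, radicals and Goldie conditions, depends on a 1973 theorem of Bergman and Isaacs \cite{BI}: if $R$ has no $|G|$-torsion and $R^G$ is nilpotent, then $R$ is nilpotent. Accounts can be found in \cite{Montgomery,Kharchenko}.

That theorem comes with two very different estimates. Write $n=|G|$ and suppose that $(R^G)^d=0$. If $G$ is solvable, then $R^{nd}=0$. For general $G$ the exponent is $f(n)^d$, where $f(n)$ is essentially
\[
\prod_{i=1}^n\Bigl(\binom ni+1\Bigr)=e^{\Theta(n^2)}.
\]
For the alternating group $A_5$ this product has more than $700$ digits. The question left by the theorem is whether $nd$ works for all groups (Problem~\ref{prob:main}).

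The source of the gap is easy to locate. For abelian $G$, one splits each factor of a long product into eigenvectors and sorts the partial products by their characters. This gives a set partition with at most $n$ blocks, so some block is large. Solvable groups follow by induction. A nonabelian simple group offers neither eigenvectors nor a normal subgroup to induct on.

Our way around this has a parallel in work of Godfrey, Rawson, Brown and Kvinge on permutation equivariant neural network layers \cite{GRBK}. They replace the \emph{orbit basis} of invariant tensors, which records exactly which indices are equal, with the \emph{diagram basis}, which imposes equalities only. The change of basis is triangular, and diagram tensors are Kronecker products, so they can be contracted one factor at a time. In our setting, the condition that certain partial products have equal characters is a Kronecker product of projections onto invariants, and this makes sense for any group. We \emph{define} the blocks of the missing partition by inverting the triangular relation. A contraction in a single Kronecker factor then shows that there are at most $n$ blocks on average.

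Our main result, Theorem~\ref{thm:main}, gives $R^{nd}=0$ for every finite group and every ring with torsion-free additive group. In particular it settles the question for algebras of characteristic zero. The proof uses positivity, and it falls short in prime characteristic: for each nonsolvable $G$ and each $d$, finitely many primes are not covered.

This paper contributes (i) a pigeonhole principle for tensor products of unitary representations, (ii) the bound $nd$, with examples attaining it for every solvable group, and (iii) extensions to infinite groups and to Hopf $C^*$-algebras.

\section{Related Work}

The closest earlier results are the two bounds of \cite{BI} quoted above. Another proof of nilpotency follows from Quinn's theorem on integrality over fixed rings \cite{Quinn}, again with very large exponents. To our knowledge, no bound polynomial in $|G|$ was available for arbitrary finite groups, even for complex algebras with $R^G=0$. The pigeonhole argument does extend to rings \emph{graded} by an arbitrary finite group \cite{CR}, because these come with homogeneous elements. Bahturin and Linchenko \cite{BL} extended the nilpotency theorem to actions of semisimple Hopf algebras. For Hopf $C^*$-algebras, Theorem~\ref{thm:hopf} gives a sharp form of their result that includes both gradings and group actions.

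For commutative rings, the case $d=1$ is a form of Noether's degree bound, proved in all characteristics prime to $|G|$ by Fleischmann \cite{Fleischmann} and Fogarty \cite{Fogarty}. Gandini \cite{Gandini} proved Noether's bound for exterior algebras in characteristic zero. In those settings the factors of a product can be reordered, so invariants may be formed from any subset of them. We must form invariants from consecutive factors.

The orbit and diagram bases originate in the theory of the partition algebra \cite{Jones,HR}. The emphasis on Kronecker factorization inside the tensor algebra is shared with \cite{GRBK}. Two other ingredients have familiar relatives. Adjoining a regular representation and taking a partial trace is in the spirit of the basic construction and the index inequality for subfactors \cite{PP}. For $d=1$, our argument reduces to a second moment computation of the kind used in recurrence theorems (Appendix~\ref{sec:examples}).

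\section{Background}
\label{sec:background}

Rings are associative and need not have a unit. We write $R^1$ for the ring $\ZZ\oplus R$ obtained by adjoining one, or for $\CC\oplus R$ when working with complex algebras. Groups act by automorphisms, not necessarily faithfully, and fix the adjoined unit. For finite $G$ we put $t(r)=\sum_{g\in G}g(r)$, so that $t(R)\subseteq R^G$. Throughout, $d$ is a positive integer.

\begin{problem}[cf. \cite{BI}]
\label{prob:main}
Let a group $G$ of order $n$ act on a ring $R$ with no $n$-torsion. Does $(R^G)^d=0$ imply $R^{nd}=0$?
\end{problem}

We first translate the problem into linear algebra. From now on a \emph{representation} is a finite-dimensional unitary representation. Given representations $V_1,\dots,V_l$ of a group $G$, set
\[
V_{ij}=V_{i+1}\otimes\cdots\otimes V_j\quad(0\le i\le j\le l),\qquad V=V_{0l},
\]
with $V_{ii}=\CC$. We call the elements of $L=\{0,\dots,l\}$ \emph{cuts}: they are the places between the tensor factors, together with the two ends. A nonempty set of cuts $S=\{i_0<\dots<i_r\}$ determines the subspace
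\begin{equation}
V_S=V_{0i_0}\otimes V_{i_0i_1}^G\otimes\cdots\otimes V_{i_{r-1}i_r}^G\otimes V_{i_rl}\subseteq V .
\end{equation}
All proofs for Sections \ref{sec:background}--\ref{sec:main} are in Appendix~\ref{sec:proofs}.

\begin{lemma}
\label{lem:reduction}
Let $G$ be finite and let $l\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $V=\sum_{|S|=d+1}V_S$ when every $V_k$ is the regular representation $\CC G$. Then there is a positive integer $c$ such that $cR^l\subseteq R^1t(R)^dR^1$ for every ring $R$ with a $G$-action.
\item[(b)] Suppose that $V\ne\sum_{|S|=d+1}V_S$ for some representations $V_1,\dots,V_l$. Then $G$ acts on a finite-dimensional complex algebra $R$ with $(R^G)^d=0$ and $R^l\neq0$.
\end{enumerate}
\end{lemma}

We also recall the two families of tensors compared in \cite{GRBK}. Let $\cP$ be a set partition of $L$. The orbit tensor $e_\cP\in(\RR^n)^{\otimes L}$ is the indicator of the index tuples whose classes of equal entries are exactly the blocks of $\cP$. The diagram tensor $d_\cP$ is the indicator of the tuples that are constant on each block. Up to the order of the factors, $d_\cP$ is a Kronecker product of diagonal tensors, and
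\begin{equation}
\label{eq:classical}
d_\cP=\sum_{\cQ\text{ coarser than or equal to }\cP}e_\cQ .
\end{equation}
The pigeonhole principle says that $e_\cP=0$ when $\cP$ has more than $n$ blocks. Appendix~\ref{sec:abelian} explains how this solves Problem~\ref{prob:main} for abelian groups, and motivates the definitions that follow.

\section{Diagram projections and orbit projections}
\label{sec:projections}

In this section $G$ is any group. For a representation $X$, let $p_X$ be the orthogonal projection onto $X^G$. For a nonempty set of cuts $S=\{i_0<\dots<i_r\}$, the \emph{diagram projection} is the Kronecker product
\begin{equation}
\label{eq:D}
D_S=1_{V_{0i_0}}\otimes p_{V_{i_0i_1}}\otimes\cdots\otimes p_{V_{i_{r-1}i_r}}\otimes 1_{V_{i_rl}} .
\end{equation}
It is the orthogonal projection onto $V_S$, and it is the identity if $|S|=1$. We abbreviate $D_{\{i,j\}}$ to $D_{ij}$. In imitation of \eqref{eq:classical}, we define operators $E_S$ by the triangular system $D_S=\sum_{T\supseteq S}E_T$. Explicitly,
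\begin{equation}
\label{eq:E}
E_S=\sum_{S\subseteq T\subseteq L}(-1)^{|T\setminus S|}D_T\qquad(S\neq\emptyset).
\end{equation}

Diagram projections need not commute (Appendix~\ref{sec:examples}), so $V$ does not in general decompose according to set partitions of $L$. However, those that share a cut do commute, and this is enough to make sense of the block containing that cut.

\begin{lemma}
\label{lem:blocks}
Fix a cut $i$. The projections $D_{ij}$ with $j\neq i$ commute with one another, and for every $S\ni i$,
\[
D_S=\prod_{j\in S\setminus\{i\}}D_{ij},\qquad
E_S=D_S\prod_{j\in L\setminus S}(1-D_{ij}).
\]
Consequently each $E_S$ is an orthogonal projection, $D_T=D_TD_S$ whenever $\emptyset\ne S\subseteq T$, and
\begin{equation}
\label{eq:sizes}
\sum_{S\ne\emptyset}|S|\,E_S=(l+1)\,1_V .
\end{equation}
\end{lemma}

We call the $E_S$ \emph{orbit projections}, and think of $E_S$ as the event that $S$ is a block. Then \eqref{eq:sizes} says that the sizes of the blocks add up to the number of cuts.

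\section{A pigeonhole principle for nonabelian groups}
\label{sec:main}

Let $\Sigma$ be a finite set of pairwise nonisomorphic irreducible representations of $G$ that includes the trivial one, and put
\[
n(\Sigma)=\sum_{\rho\in\Sigma}(\dim\rho)^2 .
\]
For a representation $X$, let $z_X$ be the orthogonal projection onto the sum of its isotypic components with types in $\Sigma$. For each cut $i$, set $Z_i=z_{V_{0i}}\otimes1_{V_{il}}$. The main case is that of a finite group with $\Sigma$ a complete set of irreducibles. There $n(\Sigma)=|G|$ and every $Z_i$ is the identity.

\begin{theorem}
\label{thm:count}
If $v\in V$ satisfies $Z_iv=v$ for every cut $i$, then
\[
\sum_{S\neq\emptyset}\|E_Sv\|^2\le n(\Sigma)\,\|v\|^2 .
\]
\end{theorem}

Few blocks and many cuts force a large block.

\begin{corollary}
\label{cor:span}
If $l\ge n(\Sigma)d$, then $V=\sum_{|S|=d+1}V_S+\sum_{i\in L}\ker Z_i$. In particular, if $G$ is finite and $l\ge|G|d$, then $V=\sum_{|S|=d+1}V_S$.
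\end{corollary}

\begin{theorem}
\label{thm:main}
Let $G$ be a finite group of order $n$. There is a positive integer $c=c(G,d)$ such that every ring $R$ with a $G$-action satisfies
\[
cR^{nd}\subseteq R^1\,t(R)^d\,R^1 .
\]
Hence $(R^G)^d=0$ implies $R^{nd}=0$ whenever $R$ has no $c$-torsion. This includes all rings with torsion-free additive group, and all algebras over fields of characteristic zero or of characteristic $p\nmid c$.
\end{theorem}

Only the representations that occur in the ring matter, so the bound can be refined and the group may be infinite.

\begin{theorem}
\label{thm:infinite}
Let a group $G$ act on a complex algebra $R$ by algebra automorphisms. Suppose that, as a $G$-module, $R$ is a direct sum of copies of members of $\Sigma$, with arbitrary multiplicities. Then
\[
R^{n(\Sigma)d}\subseteq R^1(R^G)^dR^1 .
\]
\end{theorem}

This applies, for instance, to locally finite continuous actions of compact groups with finitely many isotypic components. We turn next to lower bounds.

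\begin{proposition}
\label{prop:sharp}
Let $G$ have order $n\ge2$. Put $m=n$ if $G$ is solvable, and $m=\lfloor\sqrt{2n}\rfloor$ otherwise. Then $G$ acts on a finite-dimensional complex algebra $R$ with $(R^G)^d=0$ and $R^{md-1}\ne0$.
\end{proposition}

Thus the exponent in Theorem~\ref{thm:main} cannot be lowered for any pair $(n,d)$. Finally, abelian groups are extremal in every degree, in the following sense.

\begin{proposition}
\label{prop:hilbert}
Let $G$ have order $n$. Let $A$ be the quotient of the tensor algebra on $\CC G$ by the two-sided ideal generated by the invariants of positive degree. Then
\[
\dim A_l\le(n-1)(n-2)\cdots(n-l)\qquad(1\le l\le n),
\]
with equality when $G$ is abelian.
\end{proposition}

\section{Conclusion and open questions}

Theorem~\ref{thm:main} removes solvability from the sharp form of the Bergman--Isaacs theorem in characteristic zero. What remains of Problem~\ref{prob:main} would follow if $c(G,d)$ could be chosen to divide a power of $|G|$. Our proof does not decide this. A second question is whether some nonsolvable group attains the exponent $|G|d$. Already for $A_5$ and $d=1$ we do not know the optimal value. A third is whether Theorem~\ref{thm:hopf} holds for all semisimple complex Hopf algebras, with no assumption of a $C^*$-structure.

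\appendix

\section{Abelian groups and the two bases}
\label{sec:abelian}

Let $G$ be abelian of order $n$, and let every $V_k$ be $\CC G$. Then $V$ has an orthonormal basis of tensors of eigenvectors, indexed by sequences of characters $(\chi_1,\dots,\chi_l)$. Relabel each basis vector by its partial products
\[
\sigma=(\sigma_0,\dots,\sigma_l),\qquad \sigma_0=1,\quad\sigma_i=\chi_1\cdots\chi_i .
\]
The factors between the cuts $i$ and $j$ form an invariant tensor exactly when $\sigma_i=\sigma_j$. So $D_S$ is diagonal, and its diagonal is the indicator that $\sigma$ is constant on $S$. By inclusion--exclusion, the diagonal of $E_S$ is the indicator that $S$ is a full class of equal entries of $\sigma$.

Number the characters from $1$ to $n$. For a set partition $\cP$ of $L$, the diagonal entries of $\prod_{S\in\cP}D_S$ and $\prod_{S\in\cP}E_S$ at $\sigma$ are then the entries of $d_\cP$ and $e_\cP$ at $\sigma$. The operator $\sum_SE_S$ counts the distinct entries of $\sigma$, of which there are at most $n$. When $l\ge nd$, some value occurs at least $d+1$ times, so every basis vector lies in some $V_S$ with $|S|=d+1$. This is the classical argument.

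\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
(a) Let $n=|G|$, and let $M=(\ZZ G)^{\otimes l}\subseteq V$ be the lattice with basis $g_1\otimes\cdots\otimes g_l$. Since $p_X$ is the average over $G$, the vectors
\begin{equation}
\label{eq:generators}
n^dD_S(g_1\otimes\cdots\otimes g_l),\qquad |S|=d+1,\quad g_1,\dots,g_l\in G,
\end{equation}
lie in $M$. By hypothesis they span $V$ over $\CC$, so they generate a subgroup of finite index $c$ in $M$.

Given $r_1,\dots,r_l\in R$, define an additive map $\mu\colon M\to R$ by
\[
\mu(g_1\otimes\cdots\otimes g_l)=g_1(r_1)\cdots g_l(r_l).
\]
For $S=\{i_0<\dots<i_d\}$, it sends \eqref{eq:generators} to
\[
b_{0i_0}\,t(b_{i_0i_1})\cdots t(b_{i_{d-1}i_d})\,b_{i_dl},
\qquad\text{where } b_{ij}=g_{i+1}(r_{i+1})\cdots g_j(r_j)\text{ and } b_{ii}=1 .
\]
This element lies in $R^1t(R)^dR^1$. Hence so does $\mu(c\cdot1\otimes\cdots\otimes1)=c\,r_1\cdots r_l$.

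(b) Let $B=\bigoplus_{0\le i<j\le l}V_{ij}$. Define the product of $x\in V_{ij}$ and $y\in V_{j'k}$ to be $x\otimes y\in V_{ik}$ if $j=j'$, and $0$ otherwise. This is an associative algebra on which $G$ acts. The ideal $I=B^1(B^G)^dB^1$ is $G$-stable and is the direct sum of its intersections with the $V_{ij}$. Its intersection with $V_{0l}$ is $\sum_{|S|=d+1}V_S$.

Put $R=B/I$. Averaging shows that $R^G$ is the image of $B^G$, so $(R^G)^d=0$. On the other hand, $B^l=V_{0l}$ is not contained in $I$, so $R^l\neq0$.
\end{proof}

\begin{lemma}
\label{lem:nested}
For representations $X$ and $Y$, each of $p_X\otimes1$ and $1\otimes p_Y$ commutes with $p_{X\otimes Y}$, and its product with $p_{X\otimes Y}$ is $p_X\otimes p_Y$.
\end{lemma}

\begin{proof}
The map $p_X\otimes1$ is equivariant. It therefore preserves the isotypic components of $X\otimes Y$ and commutes with $p_{X\otimes Y}$. The product of the two is the orthogonal projection onto the intersection of their images, namely $(X^G\otimes Y)^G=X^G\otimes Y^G$. The argument for $1\otimes p_Y$ is the same.
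\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
If $j$ and $k$ lie on opposite sides of $i$, then $D_{ij}$ and $D_{ik}$ act on disjoint sets of tensor factors, so they commute. If $j$ lies strictly between $i$ and $k$, Lemma~\ref{lem:nested} gives
\begin{equation}
\label{eq:transitive}
D_{ij}D_{ik}=D_{ik}D_{ij}=D_{ij}D_{jk}.
\end{equation}
This proves commutativity.

Let $j_1,\dots,j_s$ be the elements of $S$ on one side of $i$, in order of increasing distance from $i$. Applying \eqref{eq:transitive} to the last two factors and then moving to the left, we obtain
\[
D_{ij_1}D_{ij_2}\cdots D_{ij_s}=D_{ij_1}D_{j_1j_2}\cdots D_{j_{s-1}j_s}.
\]
Doing this on both sides of $i$ turns $\prod_{j\in S\setminus\{i\}}D_{ij}$ into the product of the $D_{jk}$ over consecutive elements $j<k$ of $S$. By \eqref{eq:D}, that product is $D_S$. The relation $D_T=D_TD_S$ for $S\subseteq T$ follows by choosing $i\in S$.

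Expanding $D_S\prod_{j\notin S}(1-D_{ij})$ now gives the right side of \eqref{eq:E}. So $E_S$ is a product of commuting orthogonal projections, and is itself an orthogonal projection. Finally,
\[
\sum_{S\ni i}E_S=\prod_{j\ne i}\bigl(D_{ij}+(1-D_{ij})\bigr)=1_V .
\]
Summing over the $l+1$ cuts $i$ gives \eqref{eq:sizes}.
\end{proof}

For an operator $F$ on $W\otimes X$, the partial trace $\Tr_WF$ is the operator on $X$ determined by
\[
\langle(\Tr_WF)x,y\rangle=\sum_a\langle F(w_a\otimes x),w_a\otimes y\rangle ,
\]
where $(w_a)$ is any orthonormal basis of $W$. It has the same trace as $F$. It is positive semidefinite if $F$ is, and equivariant if $F$ is. For an operator $F'$ on a further tensor factor, $\Tr_W(F\otimes F')=(\Tr_WF)\otimes F'$.

\begin{lemma}
\label{lem:trace}
Let $W=\bigoplus_{\rho\in\Sigma}(\rho^*)^{\oplus\dim\rho}$, so that $\dim W=n(\Sigma)$. Then $\Tr_Wp_{W\otimes X}=z_X$ for every representation $X$.
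\end{lemma}

\begin{proof}
Both sides respect orthogonal decompositions of $X$ into subrepresentations, so we may assume that $X$ is irreducible. For $\rho\in\Sigma$, the operator $\Tr_{\rho^*}p_{\rho^*\otimes X}$ is a scalar by Schur's lemma. Its trace is $\dim(\rho^*\otimes X)^G$, which is $1$ if $X\cong\rho$ and $0$ otherwise. The scalar is therefore $1/\dim\rho$ in the first case and $0$ in the second. Summing over the summands of $W$ gives $1$ if $X$ is isomorphic to a member of $\Sigma$, and $0$ if it is not.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Take $W$ as in Lemma~\ref{lem:trace}. Regard $W\otimes V$ as a tensor product of $l+1$ representations, with a new cut $*$ to the left of $W$. For $i\in L$, let
\[
Q_i=p_{W\otimes V_{0i}}\otimes1_{V_{il}}
\]
be the diagram projection of $\{*,i\}$. Apply Lemma~\ref{lem:blocks} to $W\otimes V$ at the cut $*$. It shows that the $Q_i$ commute, and that for nonempty $T=\{i_0<\dots<i_r\}\subseteq L$,
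\[
\prod_{i\in T}Q_i=p_{W\otimes V_{0i_0}}\otimes p_{V_{i_0i_1}}\otimes\cdots\otimes p_{V_{i_{r-1}i_r}}\otimes1_{V_{i_rl}} .
\]
Only the first Kronecker factor involves $W$. By Lemma~\ref{lem:trace},
\[
\Tr_W\prod_{i\in T}Q_i=D_TZ_{\min T}.
\]

Since the $Q_i$ commute, $\Pi=\prod_{i\in L}(1-Q_i)$ is an orthogonal projection. Hence
\begin{equation}
\label{eq:positive}
\Tr_W\Pi=n(\Sigma)\,1_V+\sum_{T\ne\emptyset}(-1)^{|T|}D_TZ_{\min T}
\end{equation}
is positive semidefinite. On the other hand, \eqref{eq:E} gives
\[
\sum_{S\ne\emptyset}E_S=\sum_{T\neq\emptyset}D_T\sum_{\emptyset\ne S\subseteq T}(-1)^{|T\setminus S|}=-\sum_{T\ne\emptyset}(-1)^{|T|}D_T .
\]
If $Z_iv=v$ for all $i$, these two formulas yield
\[
0\le\langle(\Tr_W\Pi)v,v\rangle=n(\Sigma)\|v\|^2-\sum_{S\neq\emptyset}\langle E_Sv,v\rangle .
\]
Each $E_S$ is an orthogonal projection, so $\langle E_Sv,v\rangle=\|E_Sv\|^2$.
\end{proof}

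\begin{proof}[Proof of Corollary~\ref{cor:span}]
Let $v$ be orthogonal to all the subspaces in the sum. Then $Z_iv=v$ for all $i$, and $D_Sv=0$ whenever $|S|=d+1$. By Lemma~\ref{lem:blocks}, $D_Tv=0$ whenever $|T|>d$. It follows from \eqref{eq:E} that $E_Sv=0$ whenever $|S|>d$. Now \eqref{eq:sizes} and Theorem~\ref{thm:count} give
\[
(l+1)\|v\|^2=\sum_{S\ne\emptyset}|S|\,\|E_Sv\|^2\le d\sum_{S\ne\emptyset}\|E_Sv\|^2\le n(\Sigma)d\,\|v\|^2 .
\]
Since $l+1>n(\Sigma)d$, we conclude that $v=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Corollary~\ref{cor:span}, for $l=nd$ and $V_k=\CC G$, with Lemma~\ref{lem:reduction}(a). If $(R^G)^d=0$, then $t(R)^d=0$, and so $cR^{nd}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Let $l=n(\Sigma)d$ and $r_1,\dots,r_l\in R$. Each $r_k$ lies in a finite sum $V_k$ of the given irreducible summands of $R$, and we equip $V_k$ with an invariant inner product. Multiplication defines equivariant linear maps $\mu\colon V_{ij}\to R^1$, with $\mu(x\otimes y)=\mu(x)\mu(y)$ for $x\in V_{ij}$ and $y\in V_{jk}$.

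Every irreducible submodule of $R^1$ has its type in $\Sigma$. So $\mu$ vanishes on $\ker z_{V_{0i}}$, and hence on $\ker Z_i=(\ker z_{V_{0i}})\otimes V_{il}$. It also maps $V_{ij}^G$ into $R^G$ for $i<j$, so $\mu(V_S)\subseteq R^1(R^G)^dR^1$ when $|S|=d+1$. By Corollary~\ref{cor:span}, this ideal contains all of $\mu(V)$, and in particular $r_1\cdots r_l$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Call a nonzero vector $v\in V$ \emph{separated} if $D_{ij}v=0$ for all cuts $i\ne j$. We first find a separated vector in a tensor product with $m$ cuts.

For arbitrary $G$ and $m=\lfloor\sqrt{2n}\rfloor$, take $l=m-1$ and $V_k=\CC G$. Each $D_{ij}$ has rank $n^{l-1}$, because $G$ permutes the standard basis of $V_{ij}$ freely. There are $\binom m2<n$ such projections and $\dim V=n^l$, so they have a nonzero common kernel.

For solvable $G$ and $m=n$ we use induction on the order, starting from the trivial group with $l=0$. Let $N$ be a normal subgroup with $G/N$ cyclic of order $q>1$, and let $v$ be separated for $N$ in a tensor product with $|N|$ cuts. Embed each factor in the representation of $G$ induced from it. The vector $v$ remains separated for $N$, since averaging over $N$ commutes with these embeddings.

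Let $\chi$ be a one-dimensional representation of $G$ with kernel $N$, and insert $q-1$ copies of $\chi$ at each cut. This does not change the underlying vector space. It replaces each old cut with $q$ new ones, giving $n$ in all. Between two new cuts over the same old cut, the representation is $\chi^a$ with $0<a<q$, which has no invariants. Between two new cuts over different old cuts, averaging over $N$ already kills $v$, and therefore so does averaging over $G$. Thus $v$ is separated for $G$.

In either case, now insert $d-1$ trivial representations at each of the $m$ cuts. There are then $md$ cuts and $md-1$ factors. A set $S$ of $d+1$ cuts contains two cuts $i,j$ over different old cuts, so $D_Sv=D_SD_{ij}v=0$. Hence $v$ is orthogonal to $\sum_{|S|=d+1}V_S$, and Lemma~\ref{lem:reduction}(b) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hilbert}]
Let $V=(\CC G)^{\otimes l}$, and let $N_l\subseteq V$ be the common kernel of the $D_{ij}$ with $i\neq j$. It is the orthogonal complement of the degree $l$ part of the ideal, so $\dim N_l=\dim A_l$. Let $\pi$ be the orthogonal projection onto $N_l$.

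In the proof of Theorem~\ref{thm:count}, take $\Sigma$ to be a complete set of irreducibles, so that $W\cong\CC G$. Then $N_{l+1}\subseteq W\otimes V$ is the intersection of the images of $1\otimes\pi$ and $\Pi$. The operator $(1\otimes\pi)\Pi(1\otimes\pi)$ is positive semidefinite and is the identity on this intersection. By \eqref{eq:positive}, $\Tr_W\Pi$ acts on $N_l$ as the scalar $n-(l+1)$. Therefore
\[
\dim N_{l+1}\le\Tr\bigl(\Pi(1\otimes\pi)\bigr)=\Tr\bigl((\Tr_W\Pi)\pi\bigr)=(n-l-1)\dim N_l .
\]
The bound follows by induction from $N_0=\CC$. For abelian $G$, Appendix~\ref{sec:abelian} gives a basis of $N_l$ indexed by the tuples $(1,\sigma_1,\dots,\sigma_l)$ of dist inct characters, so equality holds.
\end{proof}

\section{An extension to Hopf $C^*$-algebras}
\label{sec:hopf}

Let $H$ be a finite-dimensional Hopf $C^*$-algebra, that is, a complex Hopf algebra which is a $C^*$-algebra and whose coproduct $\Delta$ is a $*$-homomorphism. By an $H$-module algebra we mean a complex algebra $R$ with an $H$-module structure for which multiplication $R\otimes R\to R$ is $H$-linear. Its invariants are $R^H=\{r: hr=\varepsilon(h)r\text{ for all }h\in H\}$.

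\begin{theorem}
\label{thm:hopf}
If $\dim H=n$, then $R^{nd}\subseteq R^1(R^H)^dR^1$ for every $H$-module algebra $R$.
\end{theorem}

\begin{proof}
Every finite-dimensional $H$-module has an inner product making it a $*$-representation, and tensor products of $*$-representations are $*$-representations. Let $\Lambda\in H$ be the central projection belonging to the one-dimensional module $\varepsilon$. It acts on a $*$-representation $X$ as the orthogonal projection $p_X$ onto $X^H$.

The maps $p_X\otimes1$ and $1\otimes p_Y$ are $H$-linear. The counit axiom gives $(X^H\otimes Y)^H=(X\otimes Y^H)^H=X^H\otimes Y^H$. So the proofs of Lemmas~\ref{lem:nested} and~\ref{lem:blocks} apply unchanged.

In place of Lemma~\ref{lem:trace}, we use the following result of Larson and Radford \cite{LR1,LR2}. The character $\chi$ of the regular representation $W$ of a semisimple complex Hopf algebra is a two-sided integral in $H^*$; in particular, $(\chi\otimes\mathrm{id})\Delta(h)=\chi(h)1$ for all $h\in H$. Since $\Lambda H=\CC\Lambda$, we have $\chi(\Lambda)=1$. The operator $\Tr_Wp_{W\otimes X}$ is the action of $(\chi\otimes\mathrm{id})\Delta(\Lambda)$ on $X$, so it is the identity.

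The proofs of Theorem~\ref{thm:count} and Corollary~\ref{cor:span} now go through with $Z_i=1$ and $\dim W=n$. For $l=nd$ they give $V=\sum_{|S|=d+1}V_S$. Given $r_1,\dots,r_l\in R$, take $V_k=Hr_k$ and apply the multiplication map as in the proof of Theorem~\ref{thm:infinite}.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Crossing diagram projections}

Let $G$ be the quaternion group and let $\rho$ be its two-dimensional irreducible representation. Take $V=\rho\otimes\rho^*\otimes\rho$. The central involution acts as $-1$ on a product of an odd number of factors. So the only nonzero $D_S$ with $|S|\ge2$ are $D_{02}$ and $D_{13}$, each of rank $2$. Contracting indices gives
\[
D_{02}D_{13}D_{02}=\tfrac14D_{02},
\]
so these projections do not commute. The operator $\sum_SE_S=4-D_{02}-D_{13}$ has eigenvalues $\frac52$, $\frac72$ and $4$. The quantity bounded in Theorem~\ref{thm:count} therefore need not be an integer, even on unit eigenvectors.

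\subsection{Actions without fixed points}

For $d=1$ and $G$ of finite order $n$, Corollary~\ref{cor:span} can be checked directly. Let $U_i(g)$ denote the action of $g$ on the first $i$ tensor factors. The average of $U_i(g)^*U_j(g)$ over $G$ is $D_{ij}$ for $i\neq j$, and is the identity for $i=j$. If $D_{ij}v=0$ for all $i\ne j$, it follows that
\[
\sum_{g\in G}\Bigl\|\sum_{i=0}^lU_i(g)v\Bigr\|^2=n(l+1)\|v\|^2 .
\]
The term $g=1$ alone contributes $(l+1)^2\|v\|^2$, so $v=0$ once $l\ge n$. For example, if $A_5$ acts on a torsion-free ring $R$ with no nonzero fixed element, then $R^{60}=0$.

\end{document}
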